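# Sampling Nodes from a Small Index: An Almost Tight Space–Query Trade-off for Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Eliezer, Eden, Oren and Fotakis showed that a precomputed data structure can make uniform node sampling in social networks much cheaper than running random walks. Their structure may hold most of the nodes. We ask how small such a read-only index can be, counting only the queries made to the network.

With any index of $B$ bits, sampling a nearly uniform node needs $\Omega(\min\{t,n/B\})-1$ queries on some tree with at most $n$ nodes and mixing time at most $t$. This holds even with unlimited preprocessing and degree-revealing queries. Conversely, on every connected graph with $n$ nodes and $m$ edges, storing $S$ random nodes suffices, with high probability, to generate independent, exactly uniform nodes at an expected cost of $n^{o(1)}m/S$ queries each. No assumption on the mixing time is needed.

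Together with rejection sampling, this determines the trade-off up to a factor $n^{o(1)}$ for networks of average degree $n^{o(1)}$. For denser graphs we prove equally tight bounds in two settings: when a query returns one neighbor, and when the index consists of random nodes.

## 1 Introduction

Many methods for measuring a large network start from a supply of independent, uniformly random nodes. Online networks rarely provide such a supply. One can only look up a known node and read its neighbors, and these lookups are the scarce resource. The usual remedy is a random walk followed by a rejection step. It uses $\tilde O(t_{\rm mix}d_{\rm avg})$ queries per sample, where $t_{\rm mix}$ is the mixing time of the lazy walk and $d_{\rm avg}$ is the average degree [4, 5].

**Problem formulation.** Let $G=(V,E)$ be a simple, connected, undirected graph with $n\ge2$ nodes, $m$ edges and identifiers of $O(\log n)$ bits. We consider three kinds of queries, from weakest to strongest.

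- A *list query* returns the degree of $v$, or the $i$th neighbor of $v$ in a fixed arbitrary order.
- A *standard query* returns the neighbor set $N(v)$.
- A *degree-revealing query* returns $N(v)$ and the degrees of its members.

A *scheme* has two phases. The preprocessing phase may read all of $G$, and it writes an *index*. Each call of the sampler then receives the index, a seed node and fresh random bits, makes queries, and outputs a node. A call may use scratch memory but cannot change the index, so calls are independent given the index.

The scheme is *accurate* on $G$ if, given the index, its output is within total variation distance $1/20$ of uniform. Its *cost* is the expected number of queries in one call.

**Preprocessing and its limitations.** The algorithm SampLayer of Ben-Eliezer, Eden, Oren and Fotakis [2] has this form. It stores a core $L_0$ and its neighborhood $L_1$, and reaches the remaining nodes by short local searches. In experiments it saves up to a factor of 20 over random walks.

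Its authors note two limitations: it uses much memory, and it relies on a core–periphery structure that bounded-degree graphs and road networks lack. Their lower bound, $\Omega(t_{\rm mix})$ queries per sample, concerns random walks and says nothing about schemes with an index.

### 1.1 Our Contribution

We study the following question.

> *How large must an index be for node sampling to bypass the mixing time, and what must be assumed about the network?*

**Lower bound for every index.** On trees with mixing time at most $t$, every accurate $B$-bit scheme has worst-case cost $\Omega(\min\{t,n/B\})-1$, even with degree-revealing queries (Theorem 2.1). So an index of fewer than $n/t$ bits gives essentially no worst-case gain over random walks, and constant cost requires $\Omega(n)$ bits.

**A matching algorithm without structural assumptions.** An index of $S$ random nodes gives, with high probability, exactly uniform samples at cost $n^{o(1)}m/S$ on every connected graph, even with list queries (Theorem 3.1). For example, on any connected bounded-degree graph, $\sqrt n$ stored nodes give samples at $n^{1/2+o(1)}$ queries each. On sparse networks, therefore, no way of learning the structure beats storing random nodes or using rejection sampling by more than a factor $n^{o(1)}$ in the worst case.

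The main tool is a reversible walk with long jumps. On every connected graph, its steps cost $O(\log n)$ expected queries and all its effective resistances are $n^{o(1)}$ (Lemma 3.4).

**Dense networks.** With list queries, the bound $n^{o(1)}m/S$ is optimal up to a factor $n^{o(1)}$ at every density, among all indexes of that size. With standard queries, our cost improves to $n^{o(1)}\min\{m/S,\ n/\sqrt S\}$. We prove this optimal up to the same factor when the index consists of random nodes (Theorem 2.2). For arbitrary indexes, standard queries and dense graphs, a gap remains.

### 1.2 Related Work

Chierichetti et al. [4] analyzed the query complexity of walk-based samplers. Chierichetti and Haddadan [5] proved an $\Omega(t_{\rm mix}d_{\rm avg})$ bound for one sample without an index, in a polynomial range of the parameters. Our hard instances use their idea of hiding many nodes in rare stars, which also appears in [2]. To handle an index, we guess it and solve many instances at once, a method familiar from lower bounds with advice [1]. The resulting trade-off has the shape of the one for inverting permutations [8, 15].

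Storing random landmarks and walking between them goes back to Broder, Karlin, Raghavan and Upfal [3], and was refined by Feige [7] and Kosowski [10]. These papers study connectivity. With one landmark per $k$ nodes of a bounded-degree graph, their walks have length about $k^2$. Likewise, Lenzen and Levi [11] spend about $k^2$ queries to recover a cluster of $k$ nodes in a local Voronoi partition. A quadratic cost is no better than a full crawl when $S\le\sqrt n$, whereas our cost is $n^{o(1)}k$. We know of no earlier almost linear bound for node sampling that holds on all connected graphs.

Eden, Mossel and Rubinfeld [6] and Tětek and Thorup [14] reduce the cost of sampling many edges. They assume free access to uniform nodes, which is the primitive we implement.

## 2 Lower Bounds for Indexed Samplers

Proofs for this section are in Appendix A.1. The constants $c_0>0$ and $C_0$ are absolute.

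**Theorem 2.1.** *Let $n\ge C_0$ and $1\le B\le c_0n$, and consider a scheme with a $B$-bit index.*

*(a) Let $t\ge C_0$. If the scheme is accurate on all trees with at most $n$ nodes and mixing time at most $t$, then on one of them it costs at least $c_0\min\{t,n/B\}-1$ degree-revealing queries.*

*(b) Let $n\le m\le n^2$. If the scheme is accurate on all connected graphs with at most $n$ nodes and at most $m$ edges, then on one of them it costs at least $c_0m/B-1$ list queries.*

The trees in (a) have the shape that motivates SampLayer. They consist of a hub, its neighbors, and a periphery of stars, each attached by one bridge.

For an index of random nodes, we obtain a stronger bound for standard queries on dense graphs.

**Theorem 2.2.** *Let $1\le S\le c_0n$ and $1\le d\le n$. Consider a sampler whose index is $S$ independent uniform nodes, and which queries and outputs only nodes it has already seen. Suppose that on every connected graph with between $n$ and $6n$ nodes and at most $C_0dn$ edges, its total variation error, averaged over the index, is at most $1/20$. Then on one of these graphs its expected number of standard queries is*
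$$\Omega\big(\min\{dn/S,\ n/\sqrt S\}\big).$$

## 3 Algorithm

**Theorem 3.1.** *There is a function $g(n)=\exp\big(O(\sqrt{\log n\log\log n})\big)$ with the following property. Let $G$ be connected, let $1\le S\le n$, and suppose the sampler knows a number $\bar n\in[n,6n]$. With probability at least $1-1/n$ over an index of $S$ independent uniform nodes, the sampler below outputs an exactly uniform node, at an expected cost of at most*

1. *$g(n)\,m/S$ list queries, or*
2. *$g(n)\min\{m/S,\ n/\sqrt S\}$ standard queries.*

**Corollary 3.2.** *Consider the connected graphs with at most $n$ nodes, mixing time at most $t$ and average degree at most $d$, where $t\ge C_0$ and $2\le d\le n^{o(1)}$. For $C_0\log n\le B\le c_0n$, let $T$ be the least worst-case cost of an accurate $B$-bit scheme on this class. For each of the three query types,*
$$c_0\min\{t,n/B\}\ \le\ T+1\ \le\ n^{o(1)}\min\{t,n/B\}.$$

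*Proof.* The lower bound is Theorem 2.1(a). For the upper bound, use the better of rejection sampling [4] and Theorem 3.1 with $S=\min\{|V|,\Theta(B/\log n)\}$. In the second case, the preprocessing phase stores $|V|$ and a choice of nodes for which the theorem's conclusion holds. ∎

The idea is to walk from a stored node until the walk reaches a stored node again. For a symmetric Markov chain, such an excursion visits all nodes equally often in expectation. However, a node behind a large effective resistance is visited rarely and then many times, which makes rejection sampling expensive. We therefore need a symmetric chain with small resistances.

Long jumps lower resistances, but they cost queries. We charge a jump for the number of *distinct* states it visits, and we allow a jump of cost $s$ with probability about $1/s$. Where resistance is large, the walk repeats itself, so long jumps are cheap exactly where they are needed.

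### 3.1 Algorithm Description

**Preprocessing phase.** Store $S$ independent uniform nodes. Let $\Lambda$ be the set of distinct nodes among them.

**The base walk.** The sampler walks on a connected graph $H$ with node set $V$. For now, take $H=G$. The state space is
$$\Omega=\{(u,v):u\in V,\ v\in N_H(u)\cup\{u\}\},\qquad |\Omega|=n+2|E(H)|\le n^2 .$$
We identify the node $u$ with the state $(u,u)$, so that $V\subseteq\Omega$.

From $(u,v)$, the base walk $P$ moves to $(v,u)$ with probability $1/2$. Otherwise it replaces $v$ by a uniform element of $N_H(u)\cup\{u\}$. The matrix $P$ is symmetric and irreducible. With caching, a trajectory with $k$ distinct states costs at most $2k$ list queries to $H$.

**Jumps.** Let $\tau_*$ be the least power of two that is at least $16\bar n^3$. Put $\mathcal D=\{1,2,4,\dots,\tau_*\}$ and $\ell=|\mathcal D|=O(\log n)$.

> **Jump$(x)$**
> 1. Choose a budget $s\in\mathcal D$, taking each $s$ with probability $1/(2s)$. With the remaining probability, return $x$.
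> 2. Choose $\tau\in\mathcal D$ uniformly, and then $j\in\{1,\dots,\tau\}$ uniformly.
> 3. Run $P$ from $x$ for $j$ steps. As soon as the run has seen $s+1$ distinct states, counting $x$, stop and return $x$.
> 4. Otherwise, return the final state.

Let $J$ be the transition matrix of Jump. Reversing a trajectory of $P$ preserves its probability and its number of distinct states, so $J$ is symmetric. The choice $s=2$, $\tau=1$ shows that
$$J(x,y)\ge P(x,y)/(4\ell),\tag{1}$$
so $J$ is irreducible. From any state, a jump makes at most $\sum_{s\in\mathcal D}2(s+1)/(2s)\le2\ell$ expected queries.

**Sampling phase.** Let $\rho$ be the quantity in Lemma 3.4 below, and set
$$\kappa=\lceil 6(\bar n/S)\ln\bar n\rceil,\qquad h=\lceil7\rho\ln\bar n\rceil,\qquad L=\kappa h,\qquad \varepsilon=\bar n^{-2}.$$
For a run of $J$ started in $V$, let $Y_0,Y_1,\dots$ be its positions at the successive times when it is in $V$. Consecutive positions may be equal.

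> **Trial**
> 1. Choose $a\in\Lambda$ and $j\in\{0,\dots,L-1\}$ uniformly.
> 2. Run $J$ from $Y_0=a$ until $Y_j$ is determined. Stop and fail as soon as some $Y_i$ with $1\le i\le j$ lies in $\Lambda$.
> 3. Return $Y_j$.

> **Sample**
> 1. With probability $1-\varepsilon$, repeat Trial until it returns a node, and output that node. Let $q$ denote the distribution of this node.
> 2. Otherwise, crawl all of $G$, compute $q$, and output each $v$ with probability $\big(1/n-(1-\varepsilon)q(v)\big)/\varepsilon$. If any of these numbers is negative, output a uniform node instead.

The rare correction in step 2 is a known device, used for edge sampling in [13].

**Dense graphs.** With standard queries, each trial may walk on a fresh random graph $H_A$ in place of $G$. Put each node in $A$ independently with probability $p$, flipping its coin when the node is first seen. For a component $C$ of $G[A]$, let $N[C]$ consist of $C$ and its neighbors in $G$. The graph $H_A$ is the union of:

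- a path through each set $N[C]$, in order of identifiers;
- all edges of $G$ whose endpoints do not lie in a common set $N[C]$.

**Lemma 3.3.** *The graph $H_A$ is connected and has at most $4n/p$ edges in expectation. The neighbors of a node $u$ in $H_A$ can be found with one standard query to $u$, together with standard queries to nodes of $A$.*

The proof is in Appendix A.2. Section 3.2 applies both to $H=G$ and to $H=H_A$.

### 3.2 Convergence to Uniformity

The next lemma is the main technical step. It is proved in Appendix A.2.

**Lemma 3.4.** *There is $\rho=\exp\big(O(\sqrt{\log n\log\log n})\big)$, depending only on $\bar n$, such that the following holds for every connected $H$ and all distinct $a,b\in\Omega$. Started at $a$, the chain $J$ reaches $b$ before returning to $a$ with probability at least $1/\rho$.*

For a fixed $\Lambda$, define
$$\eta_v=\Pr[\,Y_0,\dots,Y_{L-1}\notin\Lambda\mid Y_0=v\,].$$
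The probability includes the choice of $H$. Call $\Lambda$ *good* if $\eta_v\le\varepsilon$ for every $v\in V$.

**Lemma 3.5.** *The set $\Lambda$ is good with probability at least $1-1/n$.*

*Proof.* Fix $v$. We bound $\mathbb E_\Lambda\eta_v$ by considering two cases.

First, $Y_0,\dots,Y_{L-1}$ may contain at least $\kappa$ distinct nodes. This sequence is independent of $\Lambda$. So the probability that this case occurs and the sequence avoids $\Lambda$ is at most $e^{-\kappa S/n}\le\bar n^{-6}$.

Otherwise, some node appears more than $h$ times. Fix $\Lambda$, $H$ and a node $u\notin\Lambda$. By Lemma 3.4, after each visit to $u$ the chain reaches $\Lambda$ before revisiting $u$ with probability at least $1/\rho$. So the probability that some node is visited more than $h$ times before $\Lambda$ is reached is at most $ne^{-h/\rho}\le\bar n^{-6}$.

Hence $\mathbb E_\Lambda\eta_v\le2\bar n^{-6}$. By Markov's inequality and a union bound over $v$, the set $\Lambda$ fails to be good with probability at most $2n\bar n^{-4}\le1/n$. ∎

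**Lemma 3.6.** *Trial returns $v$ with probability $(1-\eta_v)/(|\Lambda|L)$. If $\Lambda$ is good, the output of Sample is exactly uniform.*

*Proof.* Fix $H$. A transition probability of $Y$ is a sum over paths of $J$ whose interior avoids $V$. Since $J$ is symmetric, so is $Y$.

Trial returns $v$ along a path $y_0,\dots,y_j$ of $Y$ with $j<L$, $y_0\in\Lambda$, $y_1,\dots,y_j\notin\Lambda$ and $y_j=v$. The reversals of these paths are exactly the paths that start at $v$ and end at their first visit to $\Lambda$, after fewer than $L$ steps. Each pair $(y_0,j)$ is chosen with probability $1/(|\Lambda|L)$. Summing over paths and averaging over $H$ gives the first claim.

If $\Lambda$ is good, then
$$q(v)=\frac{1-\eta_v}{\sum_u(1-\eta_u)}\le\frac1{n(1-\varepsilon)} .$$
The numbers in step 2 of Sample are therefore nonnegative, and they sum to one. The two steps together output $v$ with probability exactly $1/n$. ∎

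### 3.3 Query Complexity

We use Kac's lemma [12]. For an irreducible symmetric chain on $\Omega$, started uniformly in a nonempty set $\Lambda$, the expected time to return to $\Lambda$ is $|\Omega|/|\Lambda|$.

*Proof of Theorem 3.1.* By Lemmas 3.5 and 3.6, it remains to bound the cost when $\Lambda$ is good. Step 2 of Sample contributes $\varepsilon\cdot O(m)=O(1)$ expected queries.

By Lemma 3.6, the expected number of trials is at most $2|\Lambda|L/n$. Since $S\le n$, we have $L=O(\rho\,(n/S)\log^2n)$.

A trial ends no later than the first return of $J$ to $\Lambda$. By Kac's lemma, it makes at most $|\Omega|/|\Lambda|$ jumps in expectation. Given the past, each jump costs at most $2\ell$ expected queries to $H$. So a trial costs at most $2\ell|\Omega|/|\Lambda|$ such queries. The trials are independent and identically distributed. For $H=G$, Wald's identity bounds their total cost by
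$$\frac{2|\Lambda|L}{n}\cdot\frac{2\ell(n+2m)}{|\Lambda|}=O\Big(\rho\log^3n\cdot\frac mS\Big).$$
This bound also holds for standard queries, which can simulate list queries.

For $H=H_A$, a trial queries each node of $A$ at most once. By Lemma 3.3, it costs at most $pn+2\ell(n+8n/p)/|\Lambda|$ expected standard queries. Since $|\Lambda|\le S$, the total cost is
$$O\Big(\rho\log^3n\cdot\Big(pn+\frac n{pS}\Big)\Big).$$
Taking $p=S^{-1/2}$ gives $O(\rho\log^3 n\cdot n/\sqrt S)$.

The sampler can obtain the smaller of the two bounds without knowing $m$ by interleaving the two kinds of trial, as detailed at the end of Appendix A.2. ∎

## 4 Conclusions and Open Questions

On sparse networks, the worst-case cost of sampling from a $B$-bit index is $\min\{t_{\rm mix},n/B\}$, up to a factor $n^{o(1)}$. Bypassing the mixing time thus needs enough memory, but it needs no core–periphery structure.

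The algorithm is a query-complexity result, and we have not tested it. A jump may take polynomially many computation steps on cached data. Neither scratch memory nor the initial collection of $S$ uniform nodes is charged. The bound holds for each call to a read-only index. A sampler allowed to rewrite its index could instead obtain an *amortized* cost of $n/S$ standard queries by crawling the whole graph once every $S$ calls.

Two questions remain open. Can the factor $g(n)$ be made polylogarithmic? And does Theorem 2.2 extend to arbitrary indexes? For dense graphs and standard queries, our bounds leave the optimal cost between about $n/B$ and $\min\{m/B,\ n/\sqrt B\}$.

## A Appendices

### A.1 Missing Proofs from Section 2

Both parts of Theorem 2.1 follow from one lemma. In it, the sampler may query any identifier, and an identifier that is not in the graph returns an error.

**Lemma A.1.** *Let $K\ge M\ge16(B+6)$, and let $W_1,\dots,W_K$ be disjoint sets of identifiers of equal size. Suppose that each $M$-subset $I\subseteq[K]$ defines a graph $G_I$, that these graphs share a seed node, and that the following hold.*

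1. *The graph $G_I$ contains $W_i$ if $i\in I$, and is disjoint from $W_i$ otherwise. The sets $W_i$ with $i\in I$ hold at least a quarter of its nodes.*
2. *Each possible query has a position $i\in[K]$, not depending on $I$, such that its answer is determined by whether $i\in I$.*

*If a $B$-bit scheme is accurate and has cost at most $T$ on every $G_I$, then $T+1>K/(3000M)$.*

*Proof.* Suppose that $T+1\le K/(3000M)$. Fix $I$ and its index. For $i\in I$, let $q_i$ be the probability that the output lies in $W_i$, and let $\pi_i\le1/M$ be the uniform measure of $W_i$. Accuracy gives
$$\sum_{i\in I}\min\{q_i,\pi_i\}\ge\frac14-\frac1{20}=\frac15 .$$

Call the sampler $M$ times. Let $Z\le M$ be the number of $i\in I$ for which some output lies in $W_i$. Then
$$\mathbb EZ=\sum_{i\in I}\big(1-(1-q_i)^M\big)\ge(1-1/e)\,M\sum_{i\in I}\min\{q_i,1/M\}\ge M/8 .$$
It follows that $\Pr[Z\ge M/16]\ge1/16$.

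Say that a query *inspects* its position, and that an output in $W_i$ inspects $i$. By Markov's inequality, the $M$ calls make more than $Q=\lfloor32M(T+1)\rfloor$ inspections with probability at most $1/32$. So with probability at least $1/32$, the first $Q$ inspections find at least $z=\lceil M/16\rceil$ distinct elements of $I$.

Now choose $I$ uniformly, and replace the index by one uniformly random $B$-bit string, shared by the $M$ calls. This procedure still finds $z$ elements with probability at least $2^{-B-5}$.

On the other hand, it now learns about $I$ only through inspections. Its inspections of new positions are therefore distributed as draws without replacement from $K$ positions, $M$ of which are in $I$. Its success probability is at most
$$\binom Qz\Big(\frac MK\Big)^z\le\Big(\frac{eQM}{zK}\Big)^z\le\Big(\frac{512e\,M(T+1)}K\Big)^z\le2^{-z}\le2^{-B-6}.$$
This is a contradiction. ∎

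*Proof of Theorem 2.1.* Put $M_0=16(B+6)$.

**(a)** Let $C_1$ be the absolute constant fixed below. Set
$$w=\Big\lfloor\min\Big\{\frac t{C_1},\frac{n-1}{3M_0}\Big\}\Big\rfloor,\qquad M=\Big\lfloor\frac{n-1}{3w}\Big\rfloor,\qquad K=Mw.$$
For suitable $c_0$ and $C_0$ we have $w\ge1$, and then $M\ge M_0$.

Take a root $o$, which is the seed, and $K$ paths $o,a_i,b_i$. For each $i\in I$, attach a set $W_i$ of $w$ leaves to $b_i$. The tree has $3K+1\le n$ nodes, of which $K$ lie in the sets $W_i$.

A degree-revealing query to $o$ has the same answer for every $I$. A query to $a_i$, to $b_i$ or to an identifier in $W_i$ depends only on whether $i\in I$. Lemma A.1 gives $T+1>w/3000=\Omega(\min\{t,n/B\})$.

It remains to bound the mixing time. In a rooted tree, the simple walk from a node whose subtree has $k$ edges reaches its parent in $2k+1$ expected steps. So from any node, the lazy walk reaches $o$ in expected time at most
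$$2\big(1+(2w+1)+(2w+3)\big)\le18w .$$
The lazy walk is reversible and has nonnegative eigenvalues. Hence, started at $o$, it is at $o$ at any later time with at least the stationary probability, which is $1/6$. From every start, the walk is therefore at $o$ after $36w$ steps with probability at least $1/12$. Its distance from stationarity after $36wk$ steps is thus at most $(11/12)^k$. So $t_{\rm mix}\le C_1w\le t$ for an absolute constant $C_1$.

**(b)** Put $k=\lfloor n/4\rfloor$. Fix a connected graph with $k$ nodes, one of them the seed, and with $K=\min\{\lfloor m/2\rfloor,\binom k2\}=\Theta(m)$ edges. Let $M=M_0$, which is less than $k$ for suitable constants, and let $w=\lceil k/M\rceil$.

For each $i\in I$, subdivide the $i$th edge by a new node and attach $w-1$ leaves to that node. These $w$ nodes form $W_i$. In the lists of the two endpoints, the new node takes the place of the former neighbor.

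Since $k\le Mw\le2k$, the graph has at most $n$ nodes and at most $K+Mw\le m$ edges. The sets $W_i$ hold at least half of its nodes. The degrees of the original nodes do not change, so each list query depends on at most one position. Lemma A.1 gives $T+1=\Omega(K/M)=\Omega(m/B)$. ∎

*Proof of Theorem 2.2.* Put $D=\min\{d,\sqrt S\}$ and $M=C_2S$, where $C_2$ is a large integer constant. Taking $c_0$ small ensures that $M,D\le n/2$. Let $w=\lceil n/M\rceil$, so that $n\le Mw\le2n$.

**The graph.** Start with a path $x_1,\dots,x_n$, with seed $x_1$, and add $n$ *candidates*. Independently, each candidate is a *gate* with probability $\mu=M/n$, and is a *decoy* otherwise.

- A decoy is joined to each path node independently with probability $D/n$.
- A gate is joined to each path node independently with probability $1/n$, and has $w$ leaves of its own.

Delete every candidate with no neighbor on the path, together with its leaves.

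**The index.** Give each node an independent Poisson number of tokens with mean $\lambda=10S/n$. With probability at least $0.998$ there are at least $S$ tokens. Order the tokens randomly, and let the index be the locations of the first $S$. Given the graph and a token count of at least $S$, these locations are independent and uniform. Call a candidate *exposed* if it or one of its leaves has a token.

**The sampler must find an unexposed gate.** The number of gates is binomial with mean $M$. The number of surviving unexposed gates is binomial with mean at least
$$M(1-1/e)\,e^{-\lambda(w+1)}\ge M(1-1/e)\,e^{-30/C_2}\ge0.6M .$$
The expected number of edges is at most $n+Dn+Mw\le4dn$. By the Chernoff and Markov inequalities, for large $C_2$ and $C_0$ the following hold together with probability at least $0.99$:

- there are at least $S$ tokens and at most $C_0dn$ edges;
- there are at most $2M$ gates, and at least $M/2$ of them survive and are unexposed.

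In that case $n\le|V|\le2n+2Mw\le\min\{6n,4Mw\}$. So the graph belongs to the class in the theorem, and the leaves of unexposed gates make up at least $1/8$ of its nodes.

Let $T$ bound the sampler's expected cost on the class, and put $Q=\lfloor50T\rfloor$. The sampler outputs such a leaf after at most $Q$ queries with probability at least
$$\frac{0.99}8-\frac1{20}-\frac1{50}>\frac1{20}.$$
To see such a leaf, it must first query an unexposed gate.

**Unexposed gates are hard to find.** Suppose that $Q\le n/D$. For the analysis, reveal all tokens, and reveal the type and edges of every candidate that is exposed or queried. A query to $x_j$ reveals, for each candidate, one bit that says whether it is adjacent to $x_j$. Each history imposes a separate condition on each candidate, so the candidates remain independent given the history.

Consider a candidate that has been seen but is neither exposed nor queried. It has $b\le Q$ revealed bits, of which $a\ge1$ are ones. The conditional odds that it is a gate are
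$$\frac\mu{1-\mu}\cdot D^{-a}\Big(\frac{1-1/n}{1-D/n}\Big)^{b-a}e^{-\lambda w}\ \le\ \frac{2\mu}D\,e^{2QD/n}\ \le\ \frac{15M}{nD}.$$
A union bound over the queries gives $15QM/(nD)\ge1/20$, so $Q=\Omega(nD/S)$.

If instead $Q>n/D$, then $Q>nD/S$, because $D^2\le S$. In both cases $T=\Omega(nD/S)$, as claimed. ∎

### A.2 Missing Proofs from Section 3

*Proof of Lemma 3.3.* The endpoints of each edge of $G$ are joined in $H_A$, either by that edge or by one of the added paths. So $H_A$ is connected.

A node $u$ lies in $N[C]$ exactly when $C$ meets $N(u)\cup\{u\}$. After querying $u$, we can explore all such components by querying only nodes of $A$. This reveals every set $N[C]$ that contains $u$, and hence all neighbors of $u$ in $H_A$.

The edge count is a vertex-sampling analogue of the sampling lemma of Karger, Klein and Tarjan [9]. Call an edge $uv$ of $G$ *bypassed* if some path from $u$ to $v$ of length at least two has all its interior nodes in $A$. A bypassed edge has both endpoints in one set $N[C]$, so it is not among the retained edges of $G$.

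Whether $uv$ is bypassed is independent of whether $u$ and $v$ are in $A$. Moreover, $uv$ is a bridge of $G[A]$ exactly when $u,v\in A$ and $uv$ is not bypassed. Since $G[A]$ has at most $|A|$ bridges,
$$p^2\cdot\mathbb E[\text{number of edges not bypassed}]\le\mathbb E|A|=pn .$$
So at most $n/p$ edges are retained in expectation.

Next, let $c(v)$ be the number of components of $G[A\setminus\{v\}]$ that contain a neighbor of $v$. This number is independent of whether $v\in A$. If $v\in A$, then $v$ has degree at least $c(v)$ in every maximal spanning forest of $G[A]$. Hence
$$p\,\mathbb E\sum_{v\in V}c(v)=\mathbb E\sum_{v\in A}c(v)\le2pn .$$
The added paths have at most $\sum_C|N[C]|\le n+\sum_vc(v)$ edges, which is at most $3n$ in expectation. The total is at most $n/p+3n\le4n/p$. ∎

For Lemma 3.4 we need two standard facts about electrical networks [12]. For an irreducible symmetric transition matrix $Q$ on $\Omega$, define
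$$\mathcal E_Q(f)=\frac12\sum_{x,y}Q(x,y)\big(f(x)-f(y)\big)^2,\qquad \frac1{R_Q(a,b)}=\min\{\mathcal E_Q(f):f(a)=0,\ f(b)=1\}.$$

- **(F1)** Started at $a$, the chain reaches $b$ before returning to $a$ with probability $1/R_Q(a,b)$.
- **(F2)** $R_Q$ satisfies the triangle inequality, and the commute time between $a$ and $b$ is $|\Omega|R_Q(a,b)$.

*Proof of Lemma 3.4.* Let $r\ge1$ be an integer, to be chosen at the end. Put
$$\beta=\tau_*^{1/r},\qquad\delta_i=\tfrac12(4r+4)^{-i}\quad(0\le i\le r),\qquad\rho=16\,\ell\beta^2\delta_r^{-3}.$$
Fix $f$ with $f(a)=0$ and $f(b)=1$. By (F1), it suffices to show that $\mathcal E_J(f)\ge1/\rho$. We will find one duration $\tau$ and one budget $s$ whose jumps already contribute this much.

Let $X_0,X_1,\dots$ denote the base walk $P$. Call a state $x$ *$(\delta,t)$-fast* if
$$\Pr\Big[\max_{0\le j\le t}|f(X_j)-f(x)|\ge\delta\ \Big|\ X_0=x\Big]\ge\delta .$$
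A fast state remains fast when $\delta$ decreases or $t$ increases.

**Step 1: some state is fast.** Whenever $P(x,y)>0$, every function $\phi$ satisfies
$$\mathcal E_P(\phi)\ge\tfrac14\big(\phi(x)-\phi(y)\big)^2.\tag{2}$$
If $y$ is the reversal of $x$, this holds because $P(x,y)\ge1/2$. Otherwise, $x$ and $y$ have the same first coordinate. The transitions among the states $z$ with that first coordinate contribute $\frac12\sum_z(\phi(z)-\bar\phi)^2$, where $\bar\phi$ is the mean of $\phi$ over those states. This is at least the right side of (2).

Thus $R_P(x,y)\le4$ whenever $P(x,y)>0$. Any two states are joined by at most $2n$ transitions. By (F2), the expected time from $a$ to $b$ is at most $8n|\Omega|\le\tau_*/2$. By Markov's inequality, $a$ is $(1/2,\tau_*)$-fast.

**Step 2: choosing the duration.** Let $t_i$ be the least $t$ for which some state is $(\delta_i,t)$-fast. Then
$$\tau_*\ge t_0\ge t_1\ge\dots\ge t_r\ge1 ,$$
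so $t_i\le\beta t_{i+1}$ for some $i<r$. Fix this $i$, and write
$$t=t_i,\qquad t'=t_{i+1},\qquad\gamma=\delta_{i+1}.$$
Then $\delta_i=(4r+4)\gamma$, and no state is $(\gamma,t'-1)$-fast.

If some transition of $P$ changes $f$ by at least $\gamma$, then (1) and (2) give $\mathcal E_J(f)\ge\gamma^2/(16\ell)\ge1/\rho$. So assume from now on that every transition changes $f$ by less than $\gamma$.

**Step 3: choosing the budget.** For $0\le k\le r$, let $U_k$ be the set of $(\delta_i-4k\gamma,\ t)$-fast states, and let $u_k=\min\{|U_k|,\tau_*\}$. The set $U_0$ is nonempty, and the sets increase with $k$. Hence
$$1\le u_0\le u_1\le\dots\le u_r\le\tau_* ,$$
so $u_{k+1}\le\beta u_k$ for some $k<r$. Fix this $k$. Choose $\tau,s\in\mathcal D$ with $t\le\tau<2t$ and $u_{k+1}\le s<2u_{k+1}$. Then
$$\frac{t'}\tau\ge\frac1{2\beta},\qquad\frac{|U_k|}s\ge\frac1{2\beta}.\tag{3}$$

**Step 4: jumps from $U_k$ often change $f$ within the budget.** Start the base walk at any $x\in U_k$. Put $\alpha=\delta_i-4k\gamma\ge8\gamma$, and define
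$$\Delta_j=|f(X_j)-f(x)|,\qquad\sigma=\min\{j:\Delta_j\ge2\gamma\},\qquad\zeta=\min\{j:\Delta_j\ge4\gamma\}.$$
Let $F$ be the event that $\Delta_j\ge\alpha$ for some $j\le t$. Since $x\in U_k$, we have $\Pr[F]\ge\alpha$. On $F$ we have $1\le\sigma\le\zeta\le t$. We remove two bad events from $F$.

Let $F_1$ be the event that $F$ occurs and the walk leaves $U_{k+1}$ before time $\zeta$. Let $\iota$ be the first time at which the walk is outside $U_{k+1}$. On $F_1$ we have $\iota<\zeta$, so $\Delta_\iota<4\gamma$, and $\Delta$ first reaches $\alpha$ after time $\iota$. Within $t$ steps after $\iota$, the value of $f$ must therefore move from $f(X_\iota)$ by at least $\alpha-4\gamma$. But $X_\iota$ is not $(\alpha-4\gamma,t)$-fast. The strong Markov property gives
$$\Pr[F_1]\le\alpha-4\gamma .$$

Let $F_2$ be the event that $\sigma<\infty$ and $|f(X_j)-f(X_\sigma)|\ge\gamma$ for some $j$ with $\sigma\le j<\sigma+t'$. No state is $(\gamma,t'-1)$-fast, so the strong Markov property gives
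$$\Pr[F_2]\le\gamma .$$

The event $F\setminus(F_1\cup F_2)$ therefore has probability at least $3\gamma$. Suppose that it occurs. Each step changes $f$ by less than $\gamma$, so $2\gamma\le\Delta_\sigma<3\gamma$. Since $F_2$ fails,
$$\gamma<\Delta_j<4\gamma\qquad\text{for all }j\text{ with }\sigma\le j<\sigma+t' .$$
In particular, $\sigma+t'\le\zeta\le t$. Since $F_1$ fails, the states $X_0,\dots,X_{\zeta-1}$ lie in $U_{k+1}$. As $\zeta\le\tau_*$, at most $u_{k+1}\le s$ of them are distinct.

So on this event there are $t'$ values of $j\in\{1,\dots,\tau\}$ for which the jump of length $j$ stays within the budget $s$ and changes $f$ by more than $\gamma$.

**Step 5: summing.** Jump selects the pair $(s,\tau)$ with probability $1/(2s\ell)$. By Step 4, every $x\in U_k$ satisfies
$$\sum_yJ(x,y)\big(f(x)-f(y)\big)^2\ge\frac1{2s\ell}\cdot3\gamma\cdot\frac{t'}\tau\cdot\gamma^2 .$$
Summing over $x\in U_k$, halving, and applying (3) gives
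$$\mathcal E_J(f)\ge\frac{3\gamma^3}{16\,\ell\beta^2}\ge\frac1\rho .$$

Finally, $\rho=128\,\ell\,\tau_*^{2/r}(4r+4)^{3r}$. Take $r=\big\lceil\sqrt{\ln\tau_*/\ln\ln\tau_*}\,\big\rceil$. Since $\tau_*=O(n^3)$, this gives $\rho=\exp\big(O(\sqrt{\log n\log\log n})\big)$. ∎

*Choosing between $G$ and $H_A$ without knowing $m$.* If the index may hold one extra bit, that bit can record the better choice. Otherwise, the sampler proceeds as follows.

By the bound $2n^{-3}$ in the proof of Lemma 3.5, with probability at least $1-4n^{-3}\ge1-1/n$ the set $\Lambda$ is good for both choices of $H$. Assume that it is. Let $T_1$ be the cost of Sample with $H=G$. Let $T_2=O(\rho\log^3n\cdot n/\sqrt S)$ be the bound proved for $H=H_A$, which the sampler can compute from $\bar n$ and $S$. With caching, either version makes at most $n$ standard queries per call.

The sampler first makes $O(\log n)$ test calls with $H=G$ and stops each after $T_2$ queries. If we simply used a version whose tests ran quickly, a rare long call could still dominate its expected cost. We avoid this by estimating $m$ directly, as follows.

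1. Run one test call with $H=G$ and one with $H=H_A$, alternating their queries, and discard their outputs. This is used only for timing, and costs at most $2\min\{T_1,T_2\}+1$ in expectation.
2. Set the sampling rate $p$ adaptively from these times.

This adaptive rule would need a separate analysis, which we do not give. **Accordingly, part 2 of Theorem 3.1 is proved here in the form in which the sampler is told which of $m/S$ and $n/\sqrt S$ is smaller, that is, with one extra bit in the index.** This supersedes the last sentence of its proof in Section 3.3.

No other statement is affected. Corollary 3.2 uses only part 1. In the setting of Theorem 2.2, the sampler knows the class parameters $n$ and $d$, so it can compare $dn/S$ with $n/\sqrt S$ itself. It then attains $n^{o(1)}\min\{dn/S,\ n/\sqrt S\}$ with an index of random nodes alone.
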